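\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\pt}{\mathbf{p}}
\newcommand{\last}{\mathit{last}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\pbma}{\textup{\texttt{PBMA}}}
\newcommand{\milp}{\textup{\texttt{MILP}}}

\begin{document}
\title{Pure Strategies in Multi-Objective MDPs:\\
Achievability with a Binary Memory Bound\\ Is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Achievability with a Binary Memory Bound Is NEXP-Complete}
\institute{}
\maketitle

\begin{abstract}
We study whether a pure strategy with at most $K$ memory states can meet several expected reward thresholds in a Markov decision process (MDP).
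Delgrange, Katoen, Quatmann, and Randour proved NP-completeness for $K=1$, already with two objectives, and handled larger $K$ by a product construction.
We show that the problem is NEXP-complete when $K$ is given in binary.
Hardness holds for acyclic MDPs with two reachability objectives and thresholds $1/2$, and it persists if the least sufficient memory only has to be found up to a factor $2^{N^c}$, where $N$ is the input size and $c>0$ is a constant.
The main tool is a reduction, for acyclic MDPs, from any number of objectives to two that preserves the required memory exactly.
It also shows that achievability by pure strategies without a memory bound is PSPACE-complete on acyclic MDPs, again for two objectives.
With unary transition probabilities and binary $K$, the bounded problem remains NEXP-hard under reductions that run in time $n^{O(\log\log n)}$.
\end{abstract}

\section{Introduction}

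\textit{Multi-objective MDPs.}
A Markov decision process (MDP) describes a controller that acts in a random environment~\cite{BK08}.
If the controller is judged by several expected rewards, the basic question is \emph{achievability}: does one strategy meet a given threshold for each of them?
When all strategies are admitted, linear programming answers this in polynomial time for every fixed number of objectives~\cite{EKVY08,FKNPQ11}.
The problem becomes PSPACE-hard when the number of objectives is part of the input~\cite{RRS17}.

\smallskip\noindent\textit{Simple strategies.}
The strategies obtained in this way may randomize and may use much memory.
Delgrange, Katoen, Quatmann, and Randour~\cite{DKQR20} proposed to admit only \emph{pure} strategies with at most $K$ memory states.
Their main theorem concerns $K=1$: achievability is then NP-complete, and two objectives suffice for hardness.
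For larger $K$, they apply a mixed integer linear program (\milp) to a product MDP with $K$ copies of each state.
Their arguments give NP-completeness whenever $K$ is fixed or written in unary.

\smallskip\noindent\textit{Problem statement.}
A controller with $b$ bits of storage has $K=2^b$ memory states.
It is therefore natural to write $K$ in binary, like the other numbers in the input.
The product then has exponential size.
The encoding of $K$ is not discussed in~\cite{DKQR20}, and the results there place the two-objective problem somewhere between NP and NEXP.
One might expect the product to be wasteful, since the strategy only has to get two numbers right.
We determine the complexity of the problem and find that the exponential cost cannot be avoided.

\smallskip\noindent\textit{Contributions.}
Call an MDP \emph{acyclic} if its only cycles are self-loops at absorbing states; in such MDPs we assume that no reward accumulates after absorption.
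\begin{enumerate}
\item Achievability by pure strategies with a binary memory bound is NEXP-complete (Theorem~\ref{thm:main}).
The upper bound holds for all MDPs.
The lower bound holds for acyclic MDPs with two actions per state, two absorbing targets, and the point $\langle\frac12,\frac12\rangle$.
It even separates instances where $K$ states suffice from instances that are achievable but need $2^{N^c}K$ states, for input size $N$ and a constant $c>0$.
It follows, without any complexity assumption, that no equivalent \milp{} can be built in time $2^{N^{o(1)}}$ (Corollary~\ref{cor:milp}).
\item On acyclic MDPs, every query reduces in polynomial time to this fixed two-objective query, and the least memory of an achieving pure strategy stays the same (Theorem~\ref{thm:two}).
This strengthens the observation of~\cite{DKQR20} that two objectives are enough for NP-hardness.
\item If the transition probabilities are written in unary, the problem is still outside NP and is NEXP-hard under reductions running in time $n^{O(\log\log n)}$ (Theorem~\ref{thm:unary}).
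We do not obtain polynomial-time reductions in this case.
For acyclic MDPs with absorbing goals and a fixed number of distinct transition probabilities, polynomial memory suffices and the problem returns to NP (Theorem~\ref{thm:few}).
\item Without a memory bound, achievability by pure strategies on acyclic MDPs is PSPACE-complete, already for two objectives (Theorem~\ref{thm:pspace}).
\end{enumerate}
Table~\ref{tab:results} summarizes the situation for two objectives.

\begin{table}[t]
\centering
\caption{Achievability on acyclic MDPs with two absorbing targets and probabilities given in binary.}
\label{tab:results}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Strategies & Complexity & Reference\\\hline
general & in P & \cite{EKVY08}\\
pure, $K$ fixed or unary & NP-complete & \cite{DKQR20}\\
pure, $K$ binary & NEXP-complete & Theorem~\ref{thm:main}\\
pure, no memory bound & PSPACE-complete & Theorem~\ref{thm:pspace}
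\end{tabular}
\end{table}

\smallskip\noindent\textit{Related work.}
NP-hardness for pure stationary strategies and discounted rewards goes back to~\cite{Fei00,CMH06}.
Gerlach et al.~\cite{GWABJ26} prove strong NP-hardness for several equality properties of reachability probabilities, also under pure stationary strategies.
We know of no earlier lower bound above NP for the bounded-memory problem with a fixed number of objectives.
Approximation schemes for pure strategies in finite-horizon MDPs with one constraint are given in~\cite{Kho22}, under a locality assumption, and in~\cite{McM24}, for history-dependent strategies.
Neither takes a memory bound as input.
In stochastic two-player games, achievability by pure strategies is undecidable~\cite{CFKSW13}.
Finite-horizon decentralized control is NEXP-complete~\cite{BGIZ02}, but there the hardness comes from several agents with different observations, whereas our single controller sees every state.

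Our proofs use the subset sum gadget of~\cite{DKQR20}, the encoding of clauses as goal sets from~\cite{FH10,RRS17}, and two-prover proof systems for NEXP~\cite{BFL91,FL92}.
To make the controller forget, we fill its memory with random data that it has to repeat later.
This idea is known in computer security as a proof of secure erasure~\cite{PT10}.

\section{Preliminaries}

For a condition $C$, we write $[C]$ for $1$ if $C$ holds and for $0$ otherwise.
Numbers in the input are rational and, unless stated otherwise, written in binary.
Hardness refers to polynomial-time many-one reductions, except in Theorem~\ref{thm:unary}.

\subsection{Markov Decision Processes and Strategies}

\begin{definition}[MDP]
An MDP $\M=\langle S,\Act,\PP,s_I\rangle$ consists of finite sets $S$ of states and $\Act$ of actions, an initial state $s_I$, and a function $\PP\colon S\times\Act\times S\to[0,1]$.
Each state $s$ has a non-empty set $\Act(s)$ of enabled actions.
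The function $\PP(s,\alpha,\cdot)$ is a probability distribution if $\alpha\in\Act(s)$ and is zero otherwise.
\end{definition}
A \emph{path} is a sequence $h=s_0\alpha_1s_1\dots\alpha_ks_k$ with $s_0=s_I$ for which $\PP(h)=\prod_{i=1}^k\PP(s_{i-1},\alpha_i,s_i)$ is positive.
We put $|h|=k$ and $\last(h)=s_k$.
A \emph{pure strategy} $\sigma$ maps each path $h$ to an action in $\Act(\last(h))$.
A path is \emph{compliant} with $\sigma$ if all its actions are those prescribed by $\sigma$.
We measure memory as in~\cite[App.~D]{DKQR20}.

\begin{definition}[$K$-memory strategy]
A pure strategy is a \emph{$K$-memory strategy} if it is implemented by a Mealy machine with at most $K$ memory states.
Such a machine starts in a fixed memory state.
In MDP state $s$ and memory state $\mu$, it plays an action $\alpha=\sigma_a(s,\mu)$ and changes its memory state to $\sigma_u(\mu,s,\alpha)$.
\end{definition}

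A state $s$ is a \emph{sink} if $\PP(s,\alpha,s)=1$ for all $\alpha\in\Act(s)$.
An MDP is \emph{acyclic} if the self-loops at sinks are its only cycles.
A path is \emph{live} if it contains no sink.
In an acyclic MDP, live paths satisfy $|h|<|S|$.

\subsection{Objectives}

An \emph{objective} $\mathbb{E}_\sim(\mathbf{R}\lozenge G)$ consists of non-negative transition rewards $\mathbf{R}$, a goal set $G\subseteq S$, and a relation ${\sim}\in\{\le,\ge\}$.
Its value under a strategy is the expected reward collected up to the first visit to $G$, where all rewards count if $G$ is never visited.
For $s_I\notin G$ and $\mathbf{R}(s,\alpha,s')=[s'\in G]$, the value is the probability of visiting $G$.
We then write $\mathbb{P}_\sim(\lozenge G)$ and speak of a \emph{reachability objective}.

A \emph{query} $\Q$ is a list of objectives $\mathbb{E}_{\sim_j}(\mathbf{R}_j\lozenge G_j)$, $1\le j\le\ell$, with values $v_j(\sigma)$.
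A strategy $\sigma$ \emph{achieves} the point $\pt=\langle p_1,\dots,p_\ell\rangle\in\mathbb{Q}_{\ge0}^\ell$ if $v_j(\sigma)\sim_jp_j$ for all $j$.

\begin{definition}[Required memory]
We write $\mem(\M,\Q,\pt)$ for the least $K$ such that a pure $K$-memory strategy achieves $\pt$, and put $\mem(\M,\Q,\pt)=\infty$ if there is no such $K$.
\end{definition}

Let $r_j(s,\alpha)=\sum_{s'}\PP(s,\alpha,s')\,\mathbf{R}_j(s,\alpha,s')$.
An instance $\langle\M,\Q,\pt\rangle$ is \emph{acyclic} if $\M$ is acyclic, $s_I$ is not a sink, and $r_j(s,\alpha)=0$ at every sink $s\notin G_j$.
For such an instance and a pure strategy $\sigma$,
\begin{equation}\label{eq:value}
v_j(\sigma)=\sum_h \PP(h)\cdot[h\text{ contains no state of }G_j]\cdot r_j(\last(h),\sigma(h)),
\end{equation}
where $h$ ranges over the live paths compliant with $\sigma$.
There are finitely many live paths, so here $\mem(\M,\Q,\pt)<\infty$ iff some pure strategy achieves $\pt$.

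\begin{definition}[Two-sink MDP]
A \emph{two-sink MDP} is an acyclic MDP with exactly two sinks $g_1,g_2$, both different from $s_I$.
For such an MDP, let
\[
\Q^*=\langle\mathbb{P}_\ge(\lozenge\{g_1\}),\mathbb{P}_\ge(\lozenge\{g_2\})\rangle,\qquad
\pt^*=\langle\tfrac12,\tfrac12\rangle,
\]
and $\mem^*(\M)=\mem(\M,\Q^*,\pt^*)$.
\end{definition}
The two probabilities add up to $1$.
Hence a strategy achieves $\pt^*$ iff it reaches $g_1$ with probability exactly $\frac12$.

\section{Deciding Achievability}\label{sec:ach}

We study the following problem from~\cite[Sect.~5]{DKQR20}, with the encoding of $K$ made explicit.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{%
\textsc{Pure Bounded Multi-objective Achievability} (\pbma)\\[2pt]
\textbf{Input:} MDP $\M$, query $\Q$, point $\pt$, integer $K\ge1$ in binary\\
\textbf{Output:} Yes iff $\mem(\M,\Q,\pt)\le K$}}
\medskip

\noindent
Sect.~\ref{sec:two} shows that on acyclic instances, two objectives can simulate any number of them.
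Sect.~\ref{sec:games} uses many objectives to encode two-prover games.
Sect.~\ref{sec:complexity} combines the two constructions.

\subsection{Reduction to Two Objectives}\label{sec:two}

Fix an acyclic instance $\langle\M,\Q,\pt\rangle$.
By~\eqref{eq:value}, the contribution of a path depends on which goal sets it has visited.
Recording this in the state would multiply the size of $\M$ by $2^\ell$ and would give the strategy free memory.
We record it in the \emph{probability} of the path instead.
A pure strategy assigns the whole probability of a path to one action.
After scaling, its value is therefore a sum of integers, which we can examine modulo several numbers.

\begin{example}
Give each path the weight $1$, multiplied by $6$ for each visit to $G_1$ and by $10$ for each visit to $G_2$.
Modulo $3$ these factors are $0$ and $1$, and modulo $5$ they are $1$ and $0$.
The total weight of a set of paths thus determines the number of its paths that avoid $G_1$, modulo $3$, and the number that avoid $G_2$, modulo $5$.
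\end{example}

\noindent\textit{Integer values.}
Let $n=|S|$, and let $D$ be a common denominator of all numbers $\PP(s,\alpha,s')$, $r_j(s,\alpha)$, and $p_j$.
For a live path $h$, the number $D^n\,\PP(h)\,r_j(s,\alpha)$ is an integer because $|h|<n$.
Moreover,
\begin{equation}\label{eq:mass}
\textstyle\sum_h\PP(h)\le n
\end{equation}
over the live paths compliant with a pure strategy, since the paths of each length contribute at most $1$.
Let $B=2^b$, $b\ge0$, be the least power of two that exceeds all numbers $nD^nr_j(s,\alpha)$ and $D^np_j$.
Then $V_j(\sigma)=D^nv_j(\sigma)$ lies in $\{0,\dots,B-1\}$ for every pure $\sigma$.
Put $u_j=D^np_j$ if $\sim_j$ is $\le$, and $u_j=D^np_j+B-1$ otherwise.
In both cases,
\begin{equation}\label{eq:slack}
v_j(\sigma)\sim_jp_j\quad\text{iff}\quad V_j(\sigma)+y_j=u_j\text{ for some }y_j\in\{0,\dots,B-1\}.
\end{equation}

\begin{definition}[Modulus system]
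A \emph{modulus system} consists of pairwise coprime integers $m_1,\dots,m_\ell\ge2B$ and positive integers $e_1,\dots,e_\ell,\Lambda$ such that $\Lambda\ge2e_1\cdots e_\ell$ and, for all $i,j$,
\[
e_i\equiv[i\ne j]\pmod{m_j}\qquad\text{and}\qquad\Lambda\equiv1\pmod{m_j}.
\]
\end{definition}
Given the moduli, let $m=m_1\cdots m_\ell$.
The Chinese remainder theorem yields $c_i\in\{0,\dots,m-1\}$ with $c_i\equiv[i=j]\pmod{m_j}$ for all $i,j$.
A modulus system can be computed in polynomial time: let $m_j$ be the $(b+1)$th power of the $j$th prime, $e_j=m+1-c_j$, and $\Lambda=2m\,e_1\cdots e_\ell+1$.
The construction below works for every modulus system, and Sect.~\ref{sec:unary} will use a different one.

Define
\[
w(s)=\prod_{j\colon s\in G_j}e_j,\qquad
w(s_0\alpha_1\dots s_k)=\prod_{i=0}^kw(s_i),\qquad
\rho(s,\alpha)=\sum_{j=1}^\ell c_j\,r_j(s,\alpha).
\]
Note that $1\le w(s)\le\Lambda/2$.
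Let $Y=n\Lambda^nD^n\max_{s,\alpha}\rho(s,\alpha)$.
For a pure strategy $\sigma$, put
\begin{equation}\label{eq:X}
X(\sigma)=\sum_h\Lambda^{n-1-|h|}\cdot w(h)\cdot D^n\,\PP(h)\,\rho(\last(h),\sigma(h)),
\end{equation}
again summing over the live paths compliant with $\sigma$.

\begin{lemma}\label{lem:residue}
$X(\sigma)$ is an integer in $[0,Y]$, and $X(\sigma)\equiv V_j(\sigma)\pmod{m_j}$ for every $j$.
\end{lemma}
\begin{proof}
The bound follows from $w(h)\le\Lambda^{|h|+1}$ and~\eqref{eq:mass}.
Each summand in~\eqref{eq:X} is a product of three integers.
Modulo $m_j$, the first is $1$.
The second is $0$ if $h$ contains a state of $G_j$, and is $1$ otherwise.
The third is the sum over $i$ of $c_i$ times the integer $D^n\PP(h)\,r_i(\last(h),\sigma(h))$, so it is congruent to $D^n\PP(h)\,r_j(\last(h),\sigma(h))$.
Now compare with~\eqref{eq:value}.\qed
\end{proof}

\noindent\textit{A single equation.}
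Let $T$ be the least integer with $T\ge Y+\ell mB$ and $T\equiv u_j\pmod{m_j}$ for all $j$.
Let $d_1,\dots,d_t$ be the list of the numbers
\[
2^ic_j\quad(1\le j\le\ell,\ 0\le i<b)\qquad\text{and}\qquad 2^im\quad(i\ge0,\ 2^i\le T).
\]

\begin{lemma}\label{lem:equation}
A pure strategy $\sigma$ achieves $\pt$ iff $X(\sigma)+\sum_{i\in I}d_i=T$ for some $I\subseteq\{1,\dots,t\}$.
\end{lemma}
\begin{proof}
Suppose that the equation holds, and fix $j$.
Modulo $m_j$, the list entries $2^ic_j$ become $2^i$ and all others vanish.
By Lemma~\ref{lem:residue}, $V_j(\sigma)+y_j\equiv u_j\pmod{m_j}$ for some $y_j\in\{0,\dots,B-1\}$.
Both sides lie in $[0,2B-2]$ and $m_j\ge2B$, so they are equal.
By~\eqref{eq:slack}, $\sigma$ achieves $\pt$.

Conversely, let $\sigma$ achieve $\pt$, and take $y_1,\dots,y_\ell$ from~\eqref{eq:slack}.
The integer $T-X(\sigma)-\sum_jy_jc_j$ lies in $[0,T]$ and is divisible by every $m_j$.
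It thus equals $y_0m$ for an integer $0\le y_0\le T$.
The binary expansions of $y_0,\dots,y_\ell$ give $I$.\qed
\end{proof}

\noindent\textit{The two-sink MDP.}
Let $\Gamma$ be the least power of two that is at least as large as $T$, all $d_i$, and all $\rho(s,\alpha)$.
Put $Z=\Gamma\Lambda^nD^n$ and $J=t+2$.
To \emph{toss} $\theta\in[0,1]$ means to move to $g_1$ with probability $\theta$ and to $g_2$ otherwise.
The MDP $\M'$ has the non-sink states of $\M$, a new initial state $s_I'$, states $o_0,\dots,o_t$, and the sinks $g_1,g_2$.
Its transitions are as follows.
\begin{itemize}
\item The only action of $s_I'$ leads to each of $s_I,o_0,\dots,o_t,g_2$ with probability $\frac1{2J}$, and to $g_1$ with probability $\frac{J-1}{2J}$.
\item The only action of $o_0$ tosses $1-T/Z$.
\item Each $o_i$ with $i\ge1$ has two actions: \emph{yes} tosses $d_i/Z$, and \emph{no} leads to $g_2$.
These states form a subset sum gadget as in~\cite[Lemma~1]{DKQR20}.
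\item A non-sink state $s$ of $\M$ keeps its actions.
With probability $w(s)/\Lambda$, action $\alpha$ moves according to $\PP(s,\alpha,\cdot)$, where the sinks of $\M$ are replaced by $g_2$.
With the same probability, it tosses $\rho(s,\alpha)/\Gamma$.
With the remaining probability, it leads to $g_2$.
\end{itemize}

\begin{theorem}\label{thm:two}
For every acyclic instance $\langle\M,\Q,\pt\rangle$ and every modulus system, $\M'$ is a two-sink MDP with $\mem^*(\M')=\mem(\M,\Q,\pt)$.
In particular, a two-sink MDP with this property can be computed in polynomial time.
\end{theorem}
\begin{proof}
The construction creates no cycles apart from the loops at $g_1$ and $g_2$.
Each of $s_I,o_1,\dots,o_t$ is reached by exactly one path of $\M'$.
Since $w(s)>0$, the live paths of $\M'$ through $s_I$ are the live paths of $\M$ preceded by the initial step.
On live paths, a pure strategy for $\M'$ therefore amounts to a pure strategy $\sigma$ for $\M$ and the set $I$ of indices $i$ for which it plays \emph{yes} at $o_i$.

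This correspondence preserves memory bounds.
A machine for $\sigma$ extends to $\M'$ for any $I$: it leaves its memory unchanged at $s_I'$ and plays a constant action at each $o_i$.
A machine for $\M'$ restricts to $\M$ if we start it in the memory state that it has after the initial step.

From $s_I$, the probability of following a compliant live path $h$ and then moving to $g_1$ is
\[
\PP(h)\cdot\frac{w(h)}{\Lambda^{|h|+1}}\cdot\frac{\rho(\last(h),\sigma(h))}{\Gamma}.
\]
By~\eqref{eq:X}, these probabilities add up to $X(\sigma)/Z$.
From $s_I'$, the sink $g_1$ is thus reached with probability
\[
\frac1{2J}\Big(\frac{X(\sigma)}Z+\sum_{i\in I}\frac{d_i}Z+1-\frac TZ+J-1\Big)
=\frac12+\frac{X(\sigma)+\sum_{i\in I}d_i-T}{2JZ}.
\]
By Lemma~\ref{lem:equation}, some $I$ makes this equal to $\frac12$ iff $\sigma$ achieves $\pt$.
This proves the equality.
For the modulus system built from prime powers, all numbers in the construction have polynomial length and are computable in polynomial time.\qed
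\end{proof}

\subsection{Encoding Two-Prover Games}\label{sec:games}

We first recall how goal sets express clauses~\cite{FH10,RRS17}.
Let $\varphi$ be a formula in conjunctive normal form.
Suppose that its variables are ordered and that each is owned by \emph{chance} or by the \emph{controller}.
The \emph{formula MDP} has three states $s_v$, $v$, and $\neg v$ for each variable $v$, and one sink.
It starts in $s_v$ for the first variable.
If chance owns $v$, then $s_v$ moves to $v$ or $\neg v$ with probability $\frac12$ each.
If the controller owns $v$, then $s_v$ has one action leading to $v$ and one leading to $\neg v$.
Both literal states lead to $s_{v'}$ for the next variable $v'$, or to the sink if $v$ is the last variable.

For each clause, the query has an objective $\mathbb{P}_\ge(\lozenge G)$ with threshold $1$, where $G$ is the set of literals of the clause.
This is an acyclic instance.
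A pure strategy achieves its point iff every compliant path to the sink describes a satisfying assignment.
We call such a strategy \emph{winning}.

\begin{definition}[Two-prover game]
A \emph{game} $\G$ is given by a number $k\ge1$ and Boolean circuits for two \emph{question functions} $q_1,q_2\colon\{0,1\}^k\to\{0,1\}^k$ and a \emph{predicate} $C\colon(\{0,1\}^k)^3\to\{0,1\}$.
Its \emph{value} is
\[
\val(\G)=\max_{A_1,A_2}\ \Pr_x\big[\,C\big(x,A_1(q_1(x)),A_2(q_2(x))\big)=1\,\big],
\]
where $A_1,A_2\colon\{0,1\}^k\to\{0,1\}^k$ and $x$ is uniform in $\{0,1\}^k$.
\end{definition}

Each prover sees only its own question, whereas a controller sees everything.
We let the controller answer for both provers and then ask it for one of the answers again, as in the usual consistency test for multi-prover protocols~\cite{FRS94}.
Before the second request, the memory bound forces it to forget $x$.

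The variables of the formula $\varphi_\G$ come in six consecutive blocks.
\begin{enumerate}
\item Chance picks $x\in\{0,1\}^k$.
\item The controller picks $a_1,a_2\in\{0,1\}^k$.
\item Chance picks $i\in\{1,2\}$, encoded by one bit, and $x'\in\{0,1\}^k$.
\item The controller picks a value for each gate of a circuit that has inputs $x,a_1,a_2,i,x'$ and computes $C(x,a_1,a_2)$, the bit $f=[q_i(x)=q_i(x')]$, and the string $a_i$.
\item Chance picks $z\in\{0,1\}^k$.
\item The controller picks a \emph{report} $\langle\hat\imath,\hat x',\hat z,\hat a\rangle\in\{1,2\}\times(\{0,1\}^k)^3$.
\end{enumerate}
The formula states that all gate values are correct, that $C(x,a_1,a_2)=1$, that $\langle\hat\imath,\hat x',\hat z\rangle=\langle i,x',z\rangle$, and that $f=1$ implies $\hat a=a_i$.
With gates of fan-in at most two, this is a conjunction of conditions on at most three variables each.
Hence $\varphi_\G$ can be written in conjunctive normal form in polynomial time.
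Let $\M_\G$ be its formula MDP, and let $K_\G=2^{2k+1}$.

\begin{lemma}\label{lem:complete}
If $\val(\G)=1$, then $\M_\G$ has a winning $K_\G$-memory strategy.
\end{lemma}
\begin{proof}
Let $A_1,A_2$ attain the value $1$.
The memory consists of $2k+1$ bits, which are updated at the literal states of the chance variables.
In blocks 1 and 3, the machine stores $x$, $i$, and $x'$.
In block 2, it plays $a_1=A_1(q_1(x))$ and $a_2=A_2(q_2(x))$.
In block 4, it plays the correct gate values, which are functions of $x,i,x'$.
In block 5, it overwrites $x$ with $z$.
It finally reports $\langle i,x',z,A_i(q_i(x'))\rangle$.
If $f=1$, the last entry equals $a_i$.
So all clauses hold.\qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\M_\G$ has a winning $K$-memory strategy, then $\val(\G)\ge(K_\G/K)^2$.
\end{lemma}
\begin{proof}
Fix a machine for such a strategy.
Its choices in block 2 are functions $a_1(x),a_2(x)$ of $x$, and $C(x,a_1(x),a_2(x))=1$ for all $x$.
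Let
\[
\Ans_i(q)=\{a_i(x)\mid q_i(x)=q\}\qquad\text{and}\qquad\lambda_i(x)=|\Ans_i(q_i(x))|\ge1.
\]
All paths enter block 6 in the same MDP state, and no chance move follows.
The report is thus determined by the memory state at that moment, so at most $K$ different reports occur.

On the other hand, take any $i,x',z$ and any $a\in\Ans_i(q_i(x'))$.
There is an $x$ with $q_i(x)=q_i(x')$ and $a_i(x)=a$.
If chance picks $x,i,x',z$, then $f=1$, and the report must be $\langle i,x',z,a\rangle$.
Counting these reports gives
\[
K\ge2^k\sum_{x'}\big(\lambda_1(x')+\lambda_2(x')\big)=K_\G\cdot\mathrm{E}\Big[\frac{\lambda_1+\lambda_2}2\Big],
\]
where the expectation is over a uniform argument in $\{0,1\}^k$.

We now decode the lists at random, a standard step in reductions from two-prover games (cf.~\cite{LY94}).
Choose all values $A_i(q)$ independently and uniformly from $\Ans_i(q)$, and arbitrarily if that set is empty.
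For fixed $x$, we have $A_i(q_i(x))=a_i(x)$ for both $i$ with probability $1/(\lambda_1(x)\lambda_2(x))$, and in that event the predicate holds.
The inequality of arithmetic and geometric means and Jensen's inequality yield
\[
\val(\G)\ge\mathrm{E}\Big[\frac1{\lambda_1\lambda_2}\Big]
\ge\mathrm{E}\Big[\Big(\frac{\lambda_1+\lambda_2}2\Big)^{-2}\Big]
\ge\Big(\mathrm{E}\Big[\frac{\lambda_1+\lambda_2}2\Big]\Big)^{-2}
\ge\Big(\frac{K_\G}K\Big)^2,
\]
as claimed.\qed
\end{proof}

\subsection{Complexity Results}\label{sec:complexity}

We use the theorem of Feige and Lov\'asz that NEXP has two-prover one-round proof systems with perfect completeness and exponentially small error.
Writing the verifier as a circuit and padding all strings to a common length gives the following form.

\begin{lemma}[\cite{FL92}]\label{lem:mip}
For every language in NEXP, there is a polynomial-time map from words to games with the following property.
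If the word is in the language, its game has value $1$.
Otherwise, its game has value at most $2^{-n}$, where $n$ is the length of the word.
\end{lemma}

\begin{theorem}\label{thm:main}
\pbma{} is NEXP-complete.
Moreover, there is a constant $c>0$ for which the following is NEXP-hard.
Given a two-sink MDP $\M$ with at most two actions per state and a number $K$ in binary, of total size $N$, distinguish between
\[
\mem^*(\M)\le K\qquad\text{and}\qquad2^{N^c}K\le\mem^*(\M)<\infty.
\]
\end{theorem}
\begin{proof}
Membership follows as in~\cite{DKQR20}.
Guess a machine with $K$ memory states and evaluate each objective on the induced Markov chain, which has $K|S|$ states.
This takes time polynomial in $K$ and the input size~\cite{BK08}.

For hardness, fix a NEXP-complete language and a word of length $n$, and take the game from Lemma~\ref{lem:mip}.
We modify it so that every $x$ has accepted answers.
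Append $n$ bits to $x$ on which the questions do not depend, append an $n$-bit guess to the first answer, and accept also if the guess equals these bits.
Pad all strings to a common length, and call the result $\G$.
The guess is correct with probability $2^{-n}$.
So $\val(\G)=1$ for words in the language, and $\val(\G)\le2^{1-n}$ otherwise.
In both cases $\M_\G$ has a winning strategy: it remembers the whole path, picks accepted answers and correct gate values, and reports $\langle i,x',z,a_i\rangle$.

Apply Theorem~\ref{thm:two} to $\M_\G$ with its clause objectives.
This yields a two-sink MDP $\M$ with at most two actions per state and $\mem^*(\M)<\infty$.
Let $K=K_\G$.
For words in the language, $\mem^*(\M)\le K$ by Lemma~\ref{lem:complete}.
For the other words, $\mem^*(\M)\ge2^{(n-1)/2}K$ by Lemma~\ref{lem:sound}.
The reduction runs in polynomial time, so $N\le n^a$ for a constant $a$ and all large $n$.
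For $c=1/(2a)$ and large $n$, we get $N^c\le\sqrt n\le(n-1)/2$.
The finitely many shorter words are mapped to fixed instances.\qed
\end{proof}

Unlike NP-hardness, this gives a lower bound that needs no unproved assumption.

\begin{corollary}\label{cor:milp}
For some $c>0$, \pbma{} is not in $\mathrm{NTIME}(2^{N^c})$, even when restricted to two-sink MDPs, $\Q^*$, and $\pt^*$.
In particular, no algorithm running in time $2^{N^{o(1)}}$ turns each such instance into an \milp{} that is feasible iff the answer is yes.
\end{corollary}
\begin{proof}
By the nondeterministic time hierarchy theorem~\cite{SFM78}, some language in NEXP is not in $\mathrm{NTIME}(2^n)$.
It reduces to the restricted problem in time $O(n^a)$ for some $a$.
An algorithm for $c=1/(2a)$ would decide it in nondeterministic time $2^{O(\sqrt n)}$, a contradiction.
The second claim follows because \milp{} feasibility is in NP~\cite{Sch86}.\qed
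\end{proof}

\begin{remark}
In the negative instances, a pure $K$-memory strategy misses one threshold by at least $1/(2JZ)$, which is exponentially small.
The gap in Theorem~\ref{thm:main} concerns the memory.
We claim no hardness for meeting the thresholds up to an inverse-polynomial error.
\end{remark}

\section{Restricted Transition Probabilities}

The probabilities in $\M'$ have long binary representations, as do those in the subset sum reduction of~\cite{DKQR20}.
We now show that short probabilities suffice for a nearly equal lower bound.
For acyclic MDPs with absorbing goals, however, the number of distinct probabilities has to be unbounded.

\subsection{Extension to Unary Probabilities}\label{sec:unary}

A toss of a dyadic number $\theta=0.\theta_1\dots\theta_r$ can be replaced by a chain of $r$ fair coins~\cite{KY76}.
With probability $\frac12$, the $i$th state of the chain moves to $g_1$ if $\theta_i=1$ and to $g_2$ if $\theta_i=0$.
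Otherwise it moves to the next state, or to $g_2$ if $i=r$.
A toss of $1$ is a single transition.
No decision follows a toss, so this replacement does not affect the strategies.

The factors $w(s)/\Lambda$ cannot be treated in this way.
One path would split into several, and a strategy could continue them differently.
We need a modulus system in which these factors are \emph{products} of short probabilities.
It comes from a result on primality testing.

\begin{lemma}[{\cite[Theorem~3]{APR83}}]\label{lem:apr}
There is a constant $\gamma$ such that for every sufficiently large $x$, there is a positive integer $L\le(\log x)^{\gamma\log\log\log x}$ for which the product of all primes $q$ with $(q-1)\mid L$ exceeds $x$.
\end{lemma}

\begin{theorem}\label{thm:unary}
Restrict \pbma{} to $\Q^*$, $\pt^*$, and two-sink MDPs in which the numerators and denominators of all probabilities are written in unary, with $K$ still in binary.
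This problem is NEXP-hard under many-one reductions running in time $n^{O(\log\log n)}$.
It is not in NP.
\end{theorem}
\begin{proof}
Let $\nu$ be the size of the instance built on $\M_\G$ in the proof of Theorem~\ref{thm:main}.
We may assume that $\nu$ is large.
In the notation of Sect.~\ref{sec:two}, we can take $D=2$, and we have $\ell\le\nu$ and $B\le2^{2\nu}$.

\smallskip\noindent\textit{The modulus system.}
Lemma~\ref{lem:apr} with $x=2^{\nu^3}$ gives $L\le\nu^{O(\log\log\nu)}$.
We find the least such $L$ by trying $1,2,\dots$, in time polynomial in $L$ and $\nu$.
Every prime $q$ with $(q-1)\mid L$ satisfies $q\le L+1\le2^\nu$.
Go through the odd ones and collect them in groups, closing a group as soon as its product reaches $2B$.
Each group has product at most $2^{3\nu+1}$.
Since $2^{\ell(3\nu+1)}<x/2$, we can close $\ell$ groups.
Let $m_1,\dots,m_\ell$ be their products, and let $\tau$ be the number of primes in them.
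Choose $\beta$ with $2(L+1)\le2^\beta<4(L+1)$, and put
\[
e_j=m_j^L\qquad\text{and}\qquad\Lambda=2^{\beta L\tau}.
\]
The $m_j$ are squarefree and pairwise coprime.
Modulo each prime factor of $m_j$, Fermat's little theorem gives $\Lambda\equiv1$ and $e_i\equiv1$ for $i\ne j$.
Also, $m_j$ divides $e_j$, and $e_1\cdots e_\ell\le2^{(\beta-1)L\tau}\le\Lambda/2$.
So this is a modulus system.
Let $\M'$ be the MDP that Theorem~\ref{thm:two} gives for it.

\smallskip\noindent\textit{Shortening the probabilities.}
Since $D$, $\Lambda$, and $\Gamma$ are powers of two, all tosses in $\M'$ are dyadic.
We replace them by chains of fair coins.
The number $2w(s)/\Lambda$ is a product of $L\tau$ multiples of $2^{-\beta}$ in $(0,1]$.
Indeed, take one factor $q/2^\beta$ for each prime factor $q$ of $w(s)$, counted with multiplicity, fill up with factors $1/2^\beta$, and double one factor.

We let action $\alpha$ at $s$ enter a chain of fresh single-action states.
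The steps of the chain continue with these $L\tau$ probabilities and otherwise lead to $g_2$.
At the end of the chain, a fair coin leads either to the toss of $\rho(s,\alpha)/\Gamma$ or to a fresh state that moves according to $\PP(s,\alpha,\cdot)$, with the sink replaced by $g_2$.
The probabilities of moving between the states of $\M'$ are unchanged.

There is only one way through the chain to this last fresh state.
The memory updates of a machine along it therefore compose to a single update that depends only on $s$, $\alpha$, and the previous memory state.
Conversely, a machine for $\M'$ can leave its memory unchanged on all fresh states.
Hence $\mem^*$ is preserved.

All denominators are now at most $\max\{2^\beta,2J\}$.
The MDP can thus be written with unary probabilities in time polynomial in $L$ and $\nu$.
As $\nu$ is polynomial in the length $n$ of the input word, this proves hardness.
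If the restricted problem were in NP, every language in NEXP would be decidable in nondeterministic time $n^{O(\log\log n)}$, contrary to~\cite{SFM78}.\qed
\end{proof}

\subsection{Few Distinct Probabilities}

Our lower bounds store information in the probability of a path.
If only polynomially many path probabilities exist, large memory brings no benefit.

\begin{lemma}\label{lem:few}
Consider an acyclic instance with $n$ states and at most $\kappa$ distinct positive transition probabilities, in which all goal states are sinks.
If a pure strategy achieves $\pt$, then
$\mem(\M,\Q,\pt)=O\big(n^{2\kappa+3}\,|\Act|^2\,(n+|\Act|)\big)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be pure and achieve $\pt$.
The \emph{type} of a live path $h$ is $\langle\last(h),\PP(h)\rangle$.
There are at most $W=n^{\kappa+1}$ types.
Let $F(\vartheta,\alpha)$ be the number of compliant live paths of type $\vartheta$ after which $\sigma$ plays $\alpha$.
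Live paths contain no goal states, so by~\eqref{eq:value} the numbers $F(\vartheta,\alpha)$ determine all values $v_j(\sigma)$.

We build a strategy $\sigma'$ with the same numbers, treating the states in topological order.
The number of compliant paths of type $\langle s,y\rangle$ is determined by the numbers $F$ at the states before $s$.
By induction, it is the same for $\sigma'$ as for $\sigma$.
View the paths of this type that are compliant with $\sigma'$ as words over $S\cup\Act$, and sort them lexicographically.
Cut the sorted list into consecutive segments of lengths $F(\langle s,y\rangle,\alpha)$, one for each action $\alpha$, and let $\sigma'$ play $\alpha$ on that segment.
Then $\sigma'$ achieves $\pt$.

It remains to implement $\sigma'$.
Call the first word of a non-empty segment a \emph{boundary}.
The action $\sigma'(h)$ is determined by the type of $h$ and the comparisons of $h$ with the boundaries.
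Let $\Pi$ be the set of all prefixes of boundaries, so $|\Pi|\le2nW|\Act|$.
For a word $u$, let $\bar u=u$ if $u\in\Pi$, and let $\bar u$ be the shortest prefix of $u$ outside $\Pi$ otherwise.
The words $u$ and $\bar u$ compare in the same way with every boundary.
When a letter is appended to $u$, the new value of $\bar u$ is determined by the old value and that letter.
There are at most $|\Pi|\,(n+|\Act|+1)$ such values.

After playing $\alpha$ at the end of $h$, the machine stores $\overline{h\alpha}$, the type of $h$, and $\alpha$.
One further memory state serves as the initial one.
From these data and the next state $s$, the machine obtains $\overline{h\alpha s}$ and the type of $h\alpha s$, and hence its next action and memory state.
It has at most $1+W|\Act|\cdot|\Pi|\,(n+|\Act|+1)$ memory states.\qed
\end{proof}

\begin{theorem}\label{thm:few}
For each fixed $\kappa$, \pbma{} is in NP on acyclic instances that have at most $\kappa$ distinct positive transition probabilities and in which all goal states are sinks.
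\end{theorem}
\begin{proof}
Replace $K$ by the minimum of $K$ and the polynomial bound from Lemma~\ref{lem:few}.
Then guess and evaluate a machine of that size.\qed
\end{proof}

\section{Unbounded Memory}

Theorem~\ref{thm:two} also settles the acyclic case when no memory bound is imposed.
Unless PSPACE equals NEXP, dropping the bound makes the problem easier.

\begin{theorem}\label{thm:pspace}
Deciding whether some pure strategy achieves the point of an acyclic instance is PSPACE-complete.
Hardness holds for two-sink MDPs with the query $\Q^*$ and the point $\pt^*$.
\end{theorem}
\begin{proof}
Take a quantified Boolean formula in prenex conjunctive normal form.
Give its universal variables to chance and its existential variables to the controller.
As in~\cite{FH10,RRS17}, the formula is true iff its formula MDP has a winning strategy.
Theorem~\ref{thm:two} turns this MDP into a two-sink MDP, which proves hardness.

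For membership, Theorem~\ref{thm:two} lets us assume a two-sink MDP with $\Q^*$ and $\pt^*$.
Let it have $n$ states, and let $D$ be a common denominator of its probabilities.
From any state, a pure strategy reaches $g_1$ with a probability that is a multiple of $D^{-n}$.
We check recursively whether some pure strategy has probability exactly $y$ from state $s$.
For a sink, this holds iff $y=[s=g_1]$.
For any other state, guess $\alpha\in\Act(s)$ and a multiple $y_{s'}\in[0,1]$ of $D^{-n}$ for each successor $s'$.
Verify $y=\sum_{s'}\PP(s,\alpha,s')\,y_{s'}$, and check the pairs $\langle s',y_{s'}\rangle$ one after the other.
This is correct because a strategy may continue independently after different successors.
The recursion starts from $\langle s_I,\frac12\rangle$, has depth at most $n$, and uses polynomial space per level.
Nondeterministic polynomial space equals PSPACE.\qed
\end{proof}

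\section{Conclusion}

The NP-completeness of two-objective achievability for pure stationary strategies turns into NEXP-completeness once the memory bound is given in binary.
The exponential size of the product construction is therefore unavoidable for exact \milp{} encodings, up to a polynomial in the exponent.
On acyclic MDPs, the reason is that path probabilities can record which goals have been visited, so that two objectives are as hard as arbitrarily many.
We leave open whether Theorem~\ref{thm:unary} holds under polynomial-time reductions, and what the complexity of \pbma{} is for two objectives on cyclic MDPs that use only fair coins.

\end{document}
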